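# Sharp Asymptotic Critical Values for the Worst-Case Test of the Level of Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai (2021) tests the level of clustering by maximizing a sign-based $p$-value over an unknown regression coefficient. We ask how far the critical value of this test can be lowered. We work in the Gaussian limit of Cai's model, with a fixed number $r\ge2$ of clusters and a growing number of sub-clusters in each. Clusters either have equal numbers of sub-clusters or have their sign counts standardized. If no sub-cluster is dominant in precision, the smallest valid critical value is obtained by pooling two clusters in the reference distribution. With two clusters, no restriction on the variances is needed. The asymptotic size of the original test lies strictly between $\alpha/2$ and $\alpha$, and neither constant can be improved. The proof rests on a new inequality: among hyperplane projections of the cross-polytope, the one of least volume also has the least Gaussian measure, at every scale and in every dimension.

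## 1 Introduction

A researcher estimates

$$Y_i=X_i\beta+W_i'\gamma+U_i$$

and clusters standard errors by county. States are known to be independent, but counties in the same state may not be. Cai (2021) proposes a check on this choice. It counts positive and negative county scores within each state, and rejects when the counts are too unbalanced. Since the signs depend on the unknown $\beta$, the check uses the largest $p$-value over all candidate values of $\beta$.

This worst-case randomization (WCR) test has level $\alpha$ for any fixed number of clusters (states) and sub-clusters (counties), provided that the sub-clusters are large. In Table 1 of Cai (2021), however, it rejects a true null at most 0.4% of the time at the 5% level. This suggests that a much smaller critical value could be used.

We determine how much smaller it can be when each cluster has many sub-clusters. Our results concern Cai's statistic when clusters have equally many sub-clusters, and a standardized version of it otherwise. Let $Z_1,\dots,Z_r$ be independent standard normals. In the limit, the WCR test takes its critical value from

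$$L=|Z_1|+|Z_2|+|Z_3|+\dots+|Z_r|.$$

We show that if no sub-cluster is dominant in precision, the least favorable null distribution at every significance level is that of

$$L^*=|Z_1+Z_2|+|Z_3|+\dots+|Z_r|.$$

It arises when two clusters are equally precise and all others are much noisier. The researcher may therefore pool two clusters when computing the critical value, but can go no further. In particular, running the WCR test at twice the desired level over-rejects in some fixed designs covered by Cai's assumptions.

To our knowledge, the size of the WCR test has not been determined before. Ibragimov and Müller (2016) and MacKinnon et al. (2023) test the level of clustering with variance-based statistics, so their results do not cover it. Our question is closer to that of Bakirov and Székely (2006), who find the least favorable variances for the $t$-test. Their result underlies the method of Ibragimov and Müller (2010).

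The least favorable variances for the WCR test solve a problem in convex geometry, namely to minimize the Gaussian measure of a hyperplane projection of an $\ell_1$ ball. For volume, the answer follows from the Khinchin inequality of Szarek (1976); see Ball (1995), and Tang and Tkocz (2026) for a recent proof. Such results need not carry over to Gaussian measure. For instance, the cube section of largest volume (Ball 1986) does not have the largest Gaussian measure at all scales (Zvavitch 2008). We prove that Szarek's direction does remain extremal at all scales.

Section 2 contains the main results. Section 3 gives their geometric consequences, and Section 4 concludes. The appendices contain the proofs.

## 2 The Size of the Worst-Case Test

### 2.1 Model and Assumptions

There are $r\ge2$ clusters. Cluster $k$ consists of $q_k$ sub-clusters, indexed by $j\in\mathcal J_k$. For vectors, $|\cdot|$ is the Euclidean norm.

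Let $\tilde X_i$ be the residualized regressor and $\hat U_i$ the full-sample residual. The WCR test uses the data only through the ranks of

$$R_j=\frac{\sum_{i\in\mathcal I_j}\tilde X_i\hat U_i}{\sum_{i\in\mathcal I_j}\tilde X_i^2},$$

where $\mathcal I_j$ contains the $n_j$ observations of sub-cluster $j$. We study the test under the following form of the null hypothesis.

**Assumption 1.** After a common and possibly random shift, the $R_j$ are independent $N(0,\sigma_j^2)$ variables with $\sigma_j>0$.

The shift does not affect ranks, so we set it to zero.

**Remark 1.** Assumption 1 is the large-sub-cluster limit of Cai's null model. Suppose that the shares $n_j/n$, the averages $n_j^{-1}\sum_{\mathcal I_j}\tilde X_i^2$ and the score variances have positive limits. Appendix A of Cai (2021) then implies that the variables $\sqrt n(R_j+\hat\beta-\beta)$ converge to independent centered normals. Conversely, every choice of the $\sigma_j$ occurs exactly in a regression on a constant with independent $N(0,n_j\sigma_j^2)$ errors. Rescaling all errors by a common factor leaves the test unchanged.

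We consider sequences of designs in which $r$ is fixed and $m=\min_kq_k\to\infty$. The variances may change along the sequence. Define the cluster precisions and their direction by

$$H_k=\frac1{\sqrt{q_k}}\sum_{j\in\mathcal J_k}\frac1{\sigma_j},\qquad H=(H_1,\dots,H_r),\qquad w_m=\frac H{|H|}.$$

**Assumption 2.** $\max_j\sigma_j^{-1}/|H|\to0$.

This holds if, within each cluster, the largest value of $1/\sigma_j$ is $o(\sqrt{q_k})$ times the average value. It does not restrict the relative scale of different clusters. It also allows a fixed fraction of the sub-clusters in an otherwise homogeneous cluster to be arbitrarily noisy. It therefore covers both kinds of heterogeneity in Cai's simulations.

### 2.2 Test Statistic and Critical Value

#### 2.2.1 The Original Test

With $\operatorname{sgn}(0)=1$, let

$$N_k(t)=\frac1{\sqrt{q_k}}\sum_{j\in\mathcal J_k}\operatorname{sgn}(R_j-t),\qquad T=\min_{t\in\mathbb R}\sum_{k=1}^r|N_k(t)|.$$

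The randomization distribution of $\sum_k|N_k(t)|$ replaces the signs by independent fair signs, so it does not depend on $t$. The largest $p$-value is therefore at most $\alpha$ exactly when $T$ exceeds the $1-\alpha$ quantile of that distribution. This quantile converges to $c_\alpha$, the $1-\alpha$ quantile of $L$.

When the $q_k$ are equal, this is the WCR test. Otherwise it differs only through the weights $q_k^{-1/2}$, and we keep the same name. Whether ties are counted in the $p$-value has no effect on our results.

#### 2.2.2 The Least Favorable Distribution

For a unit vector $w\in\mathbb R^r$, define

$$f_w(z)=\min_{t\in\mathbb R}\|z-tw\|_1.$$

Appendix B shows that under Assumptions 1 and 2, $T$ converges in distribution to $f_w(Z)$ whenever $w_m\to w$. For $w^*=(e_1+e_2)/\sqrt2$ we have $f_{w^*}(Z)=|Z_1-Z_2|+\sum_{k\ge3}|Z_k|$, which is distributed as $L^*$.

Let $\varepsilon_1,\dots,\varepsilon_r$ be independent fair signs, and set

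$$\kappa(w)=\sqrt2\;E\Big|\sum_kw_k\varepsilon_k\Big|.$$

Szarek's inequality states that $\kappa(w)\ge1$ for every unit vector $w$, with equality only for $w=(\pm e_k\pm e_l)/\sqrt2$, $k\neq l$.

**Theorem 1.** *For every $r\ge2$, every unit vector $w\in\mathbb R^r$ and every $c>0$,*

$$P(L>c)-P(f_w(Z)>c)\ \ge\ \kappa(w)\,\big[P(L>c)-P(L^*>c)\big].\tag{1}$$

*Consequently $P(f_w(Z)>c)\le P(L^*>c)$, with equality if and only if $w=(\pm e_k\pm e_l)/\sqrt2$ for some $k\ne l$.*

The left side of (1) is the rejection probability that is lost by searching over $t$. To see why it is small at $w^*$, suppose that the two precise clusters are unbalanced in opposite directions. Moving $t$ then helps one exactly as much as it hurts the other. This happens half of the time, and on those occasions the search achieves nothing.

**Theorem 2.** *Let $c_m\to c>0$ be nonrandom critical values.*

*(a) Under Assumptions 1 and 2, $\limsup P(T>c_m)\le P(L^*>c)$.*

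*(b) For any sequence of cluster sizes with $m\to\infty$, set $\sigma_j=\sqrt{q_k}$ in clusters $k=1,2$ and $\sigma_j=m\sqrt{q_k}$ in clusters $k\ge3$. Then Assumption 2 holds, and under Assumption 1, $P(T>c_m)\to P(L^*>c)$.*

Thus, under Assumptions 1 and 2, the smallest asymptotically valid critical value is $c^*_\alpha$, the $1-\alpha$ quantile of $L^*$. The asymptotic size of the WCR test over the same designs is exactly

$$\alpha^*=P(L^*>c_\alpha).$$

#### 2.2.3 Unrestricted Variances

The example in Theorem 2(b) remains a lower bound when Assumption 2 is dropped. We also have the following upper bounds.

**Theorem 3.** *Let $c_m\to c>0$ be nonrandom. Under Assumption 1 alone,*

$$\limsup P(T>c_m)\le\tfrac12P(L>c)+\tfrac12P\big(L-\min_k|Z_k|>c\big).\tag{2}$$

*If $r=2$, then also $\limsup P(T>c_m)\le P(L^*>c)$.*

Let $\bar\alpha$ be the asymptotic size of the WCR test with unrestricted variances. That is, $\bar\alpha$ is the supremum, over all sequences satisfying Assumption 1, of the upper limit of the rejection probability.

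**Corollary 1.** *For all $r\ge2$ and $\alpha\in(0,1)$,*

$$\alpha/2<\alpha^*\le\bar\alpha<\alpha.$$

*For fixed $r$, both $\alpha^*/\alpha$ and $\bar\alpha/\alpha$ tend to $1/2$ as $\alpha\to0$. For fixed $\alpha$, both tend to $1$ as $r\to\infty$. For $r=2$, $\alpha^*=\bar\alpha=1-\sqrt{1-\alpha}$.*

**Remark 2.** The lower bound applies within Cai's fixed-design framework. For every $r\ge2$ and $\alpha<1/2$, there is a fixed design with equal $q_k$ in which the WCR test at nominal level $2\alpha$ rejects a true null with probability above $\alpha$. By Remark 1, this rejection probability persists as the sub-clusters grow.

**Remark 3.** The example extends to Cai's unweighted statistic when $q_k/m\to v_k^2<\infty$. Choose variances that are constant within clusters, with $H\to(1/v_1,1/v_2,0,\dots,0)$. The argument of Appendix B, with the norm $\sum_kv_k|z_k|$, gives the limit $|v_1Z_1-v_2Z_2|+\sum_{k\ge3}v_k|Z_k|$. The size again exceeds $\alpha/2$. We do not prove a matching upper bound for this case.

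### 2.3 Implementation

When the $q_k$ are equal, the improved test changes one step of the original.

1. Compute $T$ from the original $r$ clusters, by sorting the $R_j$ and trying each cut-off.
2. Draw independent fair signs $g_j$ and let $B_k=m^{-1/2}\sum_{j\in\mathcal J_k}g_j$.
3. Reject if $T$ exceeds the $1-\alpha$ quantile of $|B_1+B_2|+\sum_{k\ge3}|B_k|$.

By the triangle inequality, this test rejects whenever the WCR test does. Its critical value converges to $c_\alpha^*$, so its asymptotic size is exactly $\alpha$ under Assumptions 1 and 2. With unequal $q_k$, one can compare $T$ with $c^*_\alpha$ directly. For $r=2$ and $\alpha=0.05$, the limiting critical value falls from $3.16$ to $2.77$, and the asymptotic size rises from 2.53% to 5%.

### 2.4 Comparison with Existing Results

Theorem 1 of Cai (2021) bounds the size by $\alpha$ for every fixed number of sub-clusters. Our upper bounds are sharper but require $m\to\infty$, and we do not claim that the pooled test is valid for each fixed $m$. The rejection rates in Cai's Table 1 are well below $\alpha^*$. Those designs have $m\le12$ and equal variances, and equal variances are not least favorable when $r\ge3$.

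Our lower bound applies to any critical value for $T$ that does not depend on the data, as is the case for the WCR test. It does not rule out gains from a different statistic or from estimating $w_m$.

## 3 Application: Projections of the Cross-Polytope

Let $B_1^r$ be the unit $\ell_1$ ball. We have $f_w(z)\le c$ exactly when the projection of $z$ on $w^\perp$ lies in $c\operatorname{Proj}_{w^\perp}B_1^r$. Also, by linear programming duality,

$$f_w(z)=\max\{\langle z,x\rangle:\ x\in[-1,1]^r\cap w^\perp\}.$$

Hence $Ef_w(Z)$ is the mean width of a central section of the cube, up to a factor that depends only on $r$. Applying Theorem 1, and integrating (1) over $c$, gives the following.

**Corollary 2.** *Let $r\ge2$.*

*(a) For every $c>0$, the standard Gaussian measure of $c\operatorname{Proj}_{w^\perp}B_1^r$ in $w^\perp$ is minimized over unit vectors at $w^*$.*

*(b) The mean width of $[-1,1]^r\cap w^\perp$ is maximized at $w^*$, and*

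$$Ef_w(Z)\le\sqrt{2/\pi}\,\big(r-(2-\sqrt2)\kappa(w)\big).$$

*In both cases the extremizer is unique up to signs and permutations of coordinates.*

As $c\to0$, the ratio of the two sides of (1) tends to one, by Lemma 1 below and dominated convergence. The factor $\kappa(w)$ is therefore best possible, and part (a) contains Szarek's inequality as a limiting case.

Part (b) adds mean width to the quantities known to be maximized by this section, which include volume (Ball 1986) and perimeter (König and Koldobsky 2019). Barthe et al. (2005) and Eskenazis et al. (2018) obtain Gaussian comparisons for sections of $\ell_p$ balls and bounds on mean widths of projections. Corollary 2 concerns the opposite pairing. Nayar and Tkocz (2023) survey the area.

## 4 Conclusion

With many sub-clusters, none of them dominant in precision, the WCR test can be improved by pooling two clusters in its reference distribution. No asymptotically smaller nonrandom critical value is valid. We leave open whether pooling remains valid without Assumption 2 when $r\ge3$, and whether it is valid for every fixed number of sub-clusters.

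# Appendices

## A Proof of Theorem 1

Write $S(a)=\sum_ka_k$ and $x_+=\max(x,0)$, and let $\circ$ denote the coordinatewise product.

We first express the left side of (1) as a sum over the facets of the $\ell_1$ ball, which are indexed by sign vectors $s$. We then bound the Gaussian weight of each facet from below by an affine function of $S(s\circ w)$. After averaging over $s$, only the first two absolute moments of $S(\varepsilon\circ w)$ remain, and a Khinchin inequality completes the proof.

### A.1 A Formula for the Lost Rejection Probability

Fix $c>0$. Let $p(c)$ be the density of $L$ at $c$. Let $\Upsilon$ be independent of $\varepsilon$, with density proportional to $e^{-|y|^2/2}$ on the simplex $\Delta=\{y\ge0:S(y)=c\}$. The following is a Gaussian version of Cauchy's projection formula.

**Lemma 1.** *For every unit vector $w$,*

$$P(L>c)-P(f_w(Z)>c)=2p(c)\int_0^\infty e^{-t^2/2}\,E\big[S(\varepsilon\circ w)_+\,e^{-t\langle\varepsilon\circ w,\Upsilon\rangle}\big]\,dt.$$

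*Proof.* Since $f_w\le\|\cdot\|_1$, the left side is the Gaussian measure of $(cB_1^r+\mathbb Rw)\setminus cB^r_1$. This set consists of two disjoint parts, reached by leaving $cB_1^r$ in the directions $w$ and $-w$. By symmetry they have equal measure.

Up to a null set, the first part is the disjoint union of the sets

$$\{s\circ y+tw:\ y\in\Delta,\ t>0\}$$

over sign vectors $s$ with $\langle s,w\rangle>0$. In the variables $(y_1,\dots,y_{r-1},t)$ the Jacobian is $\langle s,w\rangle$. The standard normal density $\varphi$ on $\mathbb R^r$ satisfies

$$\varphi(s\circ y+tw)=\varphi(y)\,e^{-t\langle s\circ w,y\rangle-t^2/2}.$$

Now sum over $s$ and use $p(c)=2^r\int_\Delta\varphi(y)\,dy_1\cdots dy_{r-1}$. ∎

Fix $t>0$, put $V=t\Upsilon$, and define

$$\Psi(a)=Ee^{-\langle a,V\rangle}.$$

We will prove that for every unit vector $w$,

$$E\big[S(\varepsilon\circ w)_+\Psi(\varepsilon\circ w)\big]\ \ge\ E\big[S(\varepsilon\circ w)_+\big]\,\Psi(w^*).\tag{3}$$

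### A.2 Moving Two Coordinates

The vector $V$ is nonnegative and exchangeable. If $a$ has a zero coordinate $l$, define

$$\Lambda(a)=E\big[V_le^{-\langle a,V\rangle}\big].$$

By exchangeability, this does not depend on which zero coordinate is used. To *merge* coordinate $l$ into coordinate $k$ is to replace $(a_k,a_l)$ by $\big(\sqrt{a_k^2+a_l^2},\,0\big)$.

**Lemma 2.** *(i) Suppose two nonnegative coordinates of $a$ are replaced by two nonnegative numbers with the same sum of squares and a sum that is no larger. Then $\Psi$ does not decrease. If some other coordinate is zero, $\Lambda$ does not decrease either.*

*(ii) If $a'$ is obtained from any $a\in\mathbb R^r$ by a merge, then*

$$\Psi(a)\ge\Psi(a')+\Lambda(a')\,\big(S(a')-S(a)\big).$$

*Proof.* Let the two coordinates of $a$ be $x,y$ and the corresponding coordinates of $V$ be $u,v\ge0$. Given the rest of $V$, the pair $(u,v)$ is exchangeable, so we may average over its two orders. Put $\rho=\sqrt{x^2+y^2}$, $\mu=(u+v)/2$ and $\zeta=(u-v)/2$. Then

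$$A:=\tfrac12\big(e^{-xu-yv}+e^{-xv-yu}\big)=e^{-\mu(x+y)}\cosh\Big(\zeta\sqrt{2\rho^2-(x+y)^2}\Big).$$

For fixed $\rho$, this is nonincreasing in $x+y\ge0$, which proves (i).

For (ii), we may assume $\rho>0$. Put $\delta=\rho-x-y=S(a')-S(a)$. It suffices to show that

$$A\ \ge\ A':=\tfrac12\big[e^{-\rho u}(1+\delta v)+e^{-\rho v}(1+\delta u)\big].$$

Let $C_0=\cosh(\rho\zeta)$ and $C_1=\zeta\sinh(\rho\zeta)/(2\rho)$. These are the value and the derivative at $\tau=\rho^2$ of the convex function $\tau\mapsto\cosh(\zeta\sqrt\tau)$. Since $|\zeta|\le\mu$, we have $0\le C_1\le\mu^2C_0/2$. With $z=\mu\delta$,

$$e^{\mu\rho}A\ge e^z\big[C_0+C_1(2\rho\delta-\delta^2)\big],\qquad e^{\mu\rho}A'=(1+z)C_0+2\rho\delta C_1.$$

Therefore

$$e^{\mu\rho}(A-A')\ \ge\ C_0(e^z-1-z)+2\rho\delta C_1(e^z-1)-C_1\delta^2e^z.\tag{4}$$

If $\delta\le0$, the second term in (4) is nonnegative. The first is at least $C_0z^2e^z/2\ge C_1\delta^2e^z$, so $A\ge A'$.

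If $0<\delta\le2\rho$, the first term is at least $C_0z^2/2\ge C_1\delta^2$. The second is at least $C_1\delta^2(e^z-1)$, so again $A\ge A'$.

If $\delta>2\rho$, then $x+y<-\rho$, so $x$ and $y$ are both negative. For $h\ge0$ we have $e^h\ge1+h+h^2/2$ and $e^{-h}\le1-h+h^2/2$. These give

$$A\ge1-\mu(x+y)+\tfrac14\rho^2(u^2+v^2),\qquad A'\le1-\mu\rho+\tfrac14\rho^2(u^2+v^2)+\mu\delta.$$

The two right-hand sides are equal. ∎

### A.3 Moving Three Coordinates

The next step is in the spirit of the equal variable method (Cîrtoaje 2007). It uses the fact that the density of $V$ on its simplex depends only on $|V|$.

**Lemma 3.** *Suppose three coordinates of $a$ satisfy $a_i\ge a_j>a_k$. Then $\Psi$ can be strictly decreased by an arbitrarily small change in these coordinates that preserves their sum and their sum of squares.*

*Proof.* Take $(i,j,k)=(1,2,3)$, and let

$$e(\theta)=\big(\cos\theta,\ \cos(\theta-2\pi/3),\ \cos(\theta+2\pi/3)\big).$$

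We can write $(a_1,a_2,a_3)=a_0\mathbf 1+\rho\,e(\theta)$ with $\rho>0$ and $\theta\in(0,\pi/3]$. Changing $\theta$ preserves the sum and the sum of squares. It is enough to show that $\Psi$ is strictly increasing in $\theta$ on $[0,\pi/3]$.

Write $(V_1,V_2,V_3)=\mu\mathbf 1+\xi e(\phi)$ with $\xi>0$, and condition on $\xi$ and $V_4,\dots,V_r$. This also fixes $\mu$. The angle $\phi$ is then uniform on the set where $V_1,V_2,V_3\ge0$. That set consists of the angles within some distance $\omega\in(0,\pi/3]$ of a multiple of $2\pi/3$. We have $\omega<\pi/3$ when $\xi>\mu$, which occurs with positive probability.

Since $\langle e(\theta),e(\phi)\rangle=\frac32\cos(\theta-\phi)$, the conditional expectation of $e^{-\langle a,V\rangle}$ is a positive factor that does not depend on $\theta$, multiplied by

$$I(\theta)=\int_{\theta-\omega}^{\theta+\omega}G(\psi)\,d\psi,\qquad G(\psi)=\sum_{l=0}^2e^{-\eta\cos(\psi+2\pi l/3)},\qquad\eta=\tfrac32\rho\xi.$$

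The three cosines are the roots $x_0,x_1,x_2$ of $4x^3-3x=\nu$, where $\nu=\cos3\psi$. So $G$ is a function of $\nu$, and for $|\nu|<1$,

$$\frac{dG}{d\nu}=\frac14\sum_{l=0}^2\frac{-\eta e^{-\eta x_l}}{\prod_{l'\ne l}(x_l-x_{l'})}<0,$$

because the sum is a second divided difference of a strictly concave function. Finally,

$$\cos3(\theta+\omega)-\cos3(\theta-\omega)=-2\sin3\theta\,\sin3\omega.$$

Hence $I'(\theta)=G(\theta+\omega)-G(\theta-\omega)$ is nonnegative on $(0,\pi/3)$, and it is positive there when $\omega<\pi/3$. ∎

### A.4 An Affine Lower Bound

Let $r\ge3$. For $b\in[0,1]$, put

$$a(b)=\big(b,\sqrt{1-b^2},0,\dots,0\big),\qquad s_b=b+\sqrt{1-b^2},\qquad\Lambda_b=\Lambda(a(b)).$$

Lemma 2(i) gives $\Psi(a(b))\ge\Psi(w^*)$. It also gives $\Lambda_{b'}\le\Lambda_b$ whenever $s_{b'}\ge s_b$.

**Lemma 4.** *Let $a$ be a unit vector with $S(a)>0$, and let $b=\max\{\|a\|_\infty,1/\sqrt3\}$. Then*

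$$\Psi(a)\ge\Psi(w^*)+\Lambda_b\,\big(s_b-S(a)\big).$$

*Proof.* Write $S=S(a)$. Let $\bar a$ minimize $\Psi$ over the unit vectors whose sum is $S$ and whose coordinates are all at most $b$. This set is compact and contains $a$, so it suffices to bound $\Psi(\bar a)$ from below.

*Case 1: some coordinate of $\bar a$ equals $b$.* Hold that coordinate fixed and minimize $\Psi$ again over the others, keeping their sum and sum of squares but dropping the upper bound. This can only decrease $\Psi$. By Lemma 3, the result is a permutation of

$$(b,x,y,\dots,y),\qquad x\ge y.$$

Merge coordinates $3,\dots,r$ into coordinate 2, one at a time. The last vector is $a(b)$, and every vector produced has third coordinate zero.

- If $y\ge0$, no merge increases the sum. By Lemma 2(i), every vector produced has $\Lambda\le\Lambda_b$.
- If $y<0$, every merge increases the sum. Every vector produced is coordinatewise at most $a(b)$, so it has $\Lambda\ge\Lambda_b$.

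In both cases, Lemma 2(ii) remains true at each step with $\Lambda_b$ in place of $\Lambda(a')$. Adding the steps gives

$$\Psi(\bar a)\ge\Psi(a(b))+\Lambda_b(s_b-S)\ge\Psi(w^*)+\Lambda_b(s_b-S).$$

*Case 2: every coordinate of $\bar a$ is below $b$.* By Lemma 3, $\bar a$ is a permutation of $(x,y,\dots,y)$ with $y\le x<b$. The constraints imply

$$x=\frac Sr+\sqrt{\frac{r-1}r\Big(1-\frac{S^2}r\Big)}.$$

By the Cauchy–Schwarz inequality, the square root bounds $|a_k-S/r|$ for every $k$. Since $S>0$, we get $\|a\|_\infty\le x<b$, and so $b=1/\sqrt3$. Also $y>0$. Otherwise $S>0$ would give $x>(r-1)|y|$, and then $x^2\ge(r-1)/r>1/3$.

Now repeatedly merge the two smallest positive coordinates until two positive coordinates remain. Each merge starts from at least three positive coordinates, so the square of the new coordinate is at most $2/3$. We end at a permutation of $a(b')$ with $1/3\le b'^2\le2/3$. Thus $s_{b'}\ge s_b$.

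Each merge decreases the sum. The zero created by the first merge is never touched again, so Lemma 2(i) shows that every vector produced has $\Lambda\le\Lambda_{b'}\le\Lambda_b$. By Lemma 2(ii),

$$\Psi(\bar a)\ge\Psi(a(b'))+\Lambda_b(s_{b'}-S)\ge\Psi(w^*)+\Lambda_b(s_b-S).\qquad∎$$

### A.5 A Refined Khinchin Inequality

We use the following result of Haagerup (1981). The function

$$F(\tau)=\frac2{\sqrt{\pi\tau}}\,\frac{\Gamma((\tau+1)/2)}{\Gamma(\tau/2)},\qquad\tau>0,$$

is increasing, and every unit vector $w$ satisfies

$$E|S(\varepsilon\circ w)|\ge\sum_{k:\,w_k\ne0}w_k^2F(w_k^{-2}).$$

**Lemma 5.** *Let $w$ be a unit vector and $b=\max\{\|w\|_\infty,1/\sqrt3\}$. Then $s_b\,E|S(\varepsilon\circ w)|\ge1$.*

*Proof.* If $b\ge1/\sqrt2$, Jensen's inequality gives $E|S(\varepsilon\circ w)|\ge b$, and $bs_b=b^2+b\sqrt{1-b^2}\ge1$.

Otherwise $\tau=b^{-2}\in(2,3]$, and Haagerup's result gives $E|S(\varepsilon\circ w)|\ge F(\tau)$. The recursion for $\Gamma$ and the value $F(4)=3/4$ imply

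$$F(\tau)^2=\frac{\tau(\tau+2)}{(\tau+1)^2}F(\tau+2)^2\ge\frac{9\tau(\tau+2)}{16(\tau+1)^2}.$$

Also $s_b^2=(\tau+2\sqrt{\tau-1})/\tau$. Put $x=\tau-2\in(0,1]$ and use $\sqrt{1+x}\ge1+0.4x$. Then

$$s_b^2F(\tau)^2\ge\frac{9(4+x)(4+1.8x)}{16(3+x)^2}=\frac{144+100.8x+16.2x^2}{144+96x+16x^2}\ge1.\qquad∎$$

### A.6 Completing the Proof

Write $S=S(\varepsilon\circ w)$. By symmetry, $E[S_+]=E|S|/2$ and $E[S_+^2]=1/2$.

Suppose $r\ge3$. The number $b$ in Lemma 4 is the same for all the vectors $\varepsilon\circ w$. Multiplying that lemma by $S_+$ and taking expectations gives

$$E[S_+\Psi(\varepsilon\circ w)]\ge E[S_+]\,\Psi(w^*)+\tfrac12\Lambda_b\big(s_bE|S|-1\big).$$

The last term is nonnegative by Lemma 5, which proves (3).

Suppose $r=2$. Then $\Psi(w^*)=e^{-tc/\sqrt2}$, and Jensen's inequality gives $\Psi(a)\ge e^{-tcS(a)/2}$. A second application of Jensen's inequality, with weights proportional to $S_+$, gives

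$$E[S_+\Psi(\varepsilon\circ w)]\ge E[S_+]\exp\Big(-\frac{tc}{2E|S|}\Big).$$

Since $E|S|\ge1/\sqrt2$, (3) follows here too.

At $w=w^*$, both sides of (3) equal $\Psi(w^*)/(2\sqrt2)$. For general $w$, the right side is $\kappa(w)$ times this value. Integrating over $t$ in Lemma 1 proves (1). The same lemma shows that $P(L>c)-P(L^*>c)>0$. The remaining claims then follow from Szarek's inequality and its equality cases, since the law of $f_w(Z)$ is unchanged by sign changes and permutations of $w$. ∎

## B Proof of Theorem 2

Let $\Phi$ be the standard normal distribution function. Define

$$g_k(t)=-EN_k(t)=\frac1{\sqrt{q_k}}\sum_{j\in\mathcal J_k}\big(2\Phi(t/\sigma_j)-1\big),\qquad d_m(z)=\inf_t\|z-g(t)\|_1.$$

Each $g_k$ is continuous, odd and increasing, and tends to $\sqrt{q_k}$ as $t\to\infty$.

**Lemma 6.** *Under Assumption 1, if $c_m\to c$, then for every $\epsilon>0$,*

$$P(d_m(Z)>c+\epsilon)-o(1)\le P(T>c_m)\le P(d_m(Z)>c-\epsilon)+o(1).$$

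*Proof.* Fix $M>0$. For large $m$, choose $t_M>0$ with $\|g(t_M)\|_1=M$. For $|t|\le t_M$, the difference $N_k(t)-N_k(0)$ is $\pm2q_k^{-1/2}$ times a sum of independent indicators. Its mean is $-g_k(t)$, so its variance is at most $2|g_k(t)|/\sqrt{q_k}\le2M/\sqrt m$.

Given $\delta>0$, divide $[-t_M,t_M]$ into $\lceil2M/\delta\rceil$ intervals, on each of which $\sum_kg_k$ increases by at most $\delta$. Apply Chebyshev's inequality at the endpoints, and use the monotonicity of $N_k$ and $g_k$ between them. Since $\delta$ is arbitrary,

$$\sup_{|t|\le t_M}\|N(t)-N(0)+g(t)\|_1\overset p\to0.$$

Uniformly in $t\ge t_M$, monotonicity gives

$$\|N(t)\|_1\ge-\sum_kN_k(t_M)\ge M-\|N(0)\|_1-o_p(1).$$

The same lower bound holds for $t\le-t_M$. It also holds for $\|N(0)-g(t)\|_1$ when $|t|\ge t_M$. On the event $\|N(0)\|_1<M/3$, these bounds exceed the value at $t=0$, except with vanishing probability. Both minimizations can then be restricted to $|t|\le t_M$.

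The signs at $t=0$ are independent and fair, so $N(0)$ converges in distribution to $Z$. Letting $M\to\infty$ gives $T=d_m(N(0))+o_p(1)$. Every $d_m$ is 1-Lipschitz for $\|\cdot\|_1$, so a Skorokhod coupling of $N(0)$ with $Z$ completes the proof. ∎

Now impose Assumption 2, and pass to a subsequence along which $w_m\to w$. We have

$$\big|2\Phi(x)-1-\sqrt{2/\pi}\,x\big|\le|x|^3.$$

Together with Assumption 2, this implies that $g\big(u\sqrt{\pi/2}/|H|\big)\to uw$, uniformly for bounded $u$.

Only points with $\|g(t)\|_1\le2\|z\|_1$ matter for $d_m(z)$. By monotonicity, these correspond to a bounded range of $u$. Hence $d_m(z)\to f_w(z)$ for every $z$. The law of $f_w(Z)$ is continuous because $f_w$ is a nonzero seminorm. Lemma 6 therefore gives

$$P(T>c_m)\to P(f_w(Z)>c).$$

Every subsequence has a further subsequence of this kind, so Theorem 1 proves (a).

In (b), $H=(1,1,1/m,\dots,1/m)$ and $\max_j\sigma_j^{-1}\le m^{-1/2}$. Thus Assumption 2 holds and $w_m\to w^*$. ∎

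## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Both bounds are continuous in $c$. By Lemma 6, it suffices to prove them for $P(d_m(Z)>c)$ at every $c>0$. We may work on the event $|Z|<\sqrt m$, whose probability tends to one.

Condition on $y_k=|Z_k|$, $k=1,\dots,r$, and write $Z=\varepsilon\circ y$. Let $t$ be the first positive value at which $g_l(t)=y_l$ for some $l$, and put $v=g(t)$. Then $0\le v\le y$ coordinatewise, so

$$\|Z\mp v\|_1=L\mp\langle\varepsilon,v\rangle.$$

Both $v$ and $-v$ lie on the curve $g$. Hence $d_m(Z)\le L-|\langle\varepsilon,v\rangle|$. Whatever the other signs are, at least one of the two values of $\varepsilon_l$ makes $|\langle\varepsilon,v\rangle|\ge v_l\ge\min_ky_k$. This proves (2).

For $r=2$ we use an elementary planar form of the waist principle (Gromov 2003). Put $\rho=c/\sqrt2$. Since $\|x\|_1\le\sqrt2|x|$, we have $d_m(Z)\le c$ whenever $Z$ is within Euclidean distance $\rho$ of the curve. This always holds if $|Z|\le\rho$.

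Otherwise, condition on $|Z|$ and choose $v$ on the curve with $|v|^2=|Z|^2-\rho^2$. Then $\min_\pm|Z\pm v|\le\rho$ if and only if $|\langle Z,v\rangle|\ge|v|^2$. This is the event that the component of $Z$ orthogonal to $v$ has length at most $\rho$. By rotation invariance, its conditional probability equals that of $|Z_1|\le\rho$. Therefore

$$P(d_m(Z)>c)\le P(\sqrt2|Z_1|>c)+o(1)=P(L^*>c)+o(1).\qquad∎$$

*Proof of Corollary 1.* The event $Z_1Z_2>0$ has probability $1/2$ and is independent of $L$. On this event $L^*=L$. On its complement, $L^*>c_\alpha$ still has positive probability. Hence $\alpha^*>\alpha/2$. Theorem 2(b) gives $\alpha^*\le\bar\alpha$, and (2) gives $\bar\alpha<\alpha$.

Next, $L\ge\sum_kZ_k$, while $L-\min_k|Z_k|$ is the maximum of $r2^{r-1}$ centered normal variables with variance $r-1$. So as $c\to\infty$,

$$\frac{P(L-\min_k|Z_k|>c)}{P(L>c)}\le r2^{r-1}\,\frac{1-\Phi(c/\sqrt{r-1})}{1-\Phi(c/\sqrt r)}\to0.$$

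With (2), this gives the limit $1/2$ as $\alpha\to0$.

Since $0\le L-L^*\le2|Z_1|$, the variables $(L-EL)/\sqrt r$ and $(L^*-EL)/\sqrt r$ have the same nondegenerate normal limit as $r\to\infty$. Hence $\alpha^*\to\alpha$, and so $\bar\alpha\to\alpha$.

Finally, for $r=2$, $L=\max\{|Z_1+Z_2|,|Z_1-Z_2|\}$ is the larger of two independent copies of $L^*$. Thus $1-\alpha=(1-\alpha^*)^2$, and Theorem 3 gives $\bar\alpha=\alpha^*$. ∎
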